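# Global Convergence of Group Hard Thresholding with Random Permutations under a Lower Restricted Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Group Hard Thresholding Algorithm (GHTA) of Chonavel, Aïssa-El-Bey and Hajji decreases an $\ell_{2,0}$-penalized least squares criterion by exact block updates, in an order that is reshuffled at every sweep. Its known guarantees are local and asymptotic. We prove a global, finite-time guarantee.

Suppose that the blocks are orthonormal and of size at most $d$, that $k$ of them are active, and that the matrix has lower restricted eigenvalue $\mu$ on supports of $O(k/\mu^2)$ blocks. Start at zero and halve the penalty repeatedly, down to a value $\alpha\ge 64\lambda^2/\mu^2$, where $\lambda$ is the block-wise noise level. Each halving takes $O(\mu^{-4}\log(3kd/\mu))$ sweeps, up to a logarithmic confidence factor. With high probability, the result is within squared prediction error $O(\alpha k/\mu^2)$ of the oracle estimator. If every oracle block has norm above $8\sqrt\alpha/\mu$, GHTA finds the support and converges linearly to that estimator. No upper restricted eigenvalue or incoherence condition is needed.

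With half steps, the factor $\mu^{-4}\log(3kd/\mu)$ improves to $\mu^{-2}$, and the result extends to block-smooth convex losses with restricted quadratic growth. In a fixed order, halving the error can take $\Omega(k^2)$ sweeps even for $\mu=1/2$.

*Keywords:* group sparsity, block coordinate descent, $\ell_{2,0}$ regularization, random permutations, oracle estimator.

## 1. Introduction

Block-sparse regression is usually solved by convex relaxation, greedy selection, iterative thresholding or block coordinate descent. The last approach is attractive with an $\ell_{2,0}$ penalty, because each update is explicit and the selected blocks are not shrunk. The price is a discontinuous criterion that may have exponentially many local minima.

Chonavel, Aïssa-El-Bey and Hajji [1] introduced GHTA, which performs these updates in a fresh random order at each sweep. Their analysis concerns convergence to a local minimum and the linear rate that holds once the support has settled. Their experiments suggest more: the algorithm avoids poor local minima and returns the same unbiased estimate over a wide range of penalties. The matrix in those recovery experiments is isometric, so the blocks decouple. This leaves open whether GHTA finds the right solution when blocks are correlated, and how many sweeps it takes.

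Convergence of $\ell_0$ coordinate descent to local solutions is also established in [2] for sampling with replacement and in [3] for cyclic orders. Global guarantees are known for other algorithms:

- Iterative hard thresholding and its variants keep $O(\kappa^2k)$ or $O(\kappa k)$ nonzero entries [4, 5], where $\kappa$ is the ratio of the upper to the lower restricted eigenvalue. One factor common to all columns can make $\kappa$ as large as the support size, and these bounds are then void.
- Greedy methods can dispense with the upper eigenvalue [6], but they add only one variable per pass over the matrix.
- The pathwise coordinate method of Zhao, Liu and Zhang [7] treats continuous penalties, with a modified active-set rule and two-sided sparse eigenvalue conditions.
- The $\ell_{2,0}$ active-set method of Jiao, Jin and Lu [8] assumes block incoherence.

The order of the updates is well studied for smooth problems. A cyclic order can be slower than random sampling by a factor quadratic in the dimension [9]. Permutations remove this gap on special quadratics [10, 11], and a dimension-free rate for all smooth strongly convex functions was recently proved in [12].

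Exact hard thresholding brings two further obstacles. The update is discontinuous, so nearby trajectories can separate. A block close to the threshold can also enter or leave with almost no decrease of the criterion, so a small decrease does not imply a small displacement. We overcome both by comparing the beginning of one sweep with the end of the previous one.

Our contributions are:

- ***(i)*** a global linear rate for the unmodified GHTA, down to an error floor, under a lower restricted eigenvalue condition and a penalty above the noise level (Theorem 3);
- ***(ii)*** recovery from the zero vector by continuation, and convergence to the oracle estimator when the active blocks are large enough (Theorems 4 and 5);
- ***(iii)*** a better rate with half steps, valid for block-smooth convex losses with restricted growth (Theorem 6);
- ***(iv)*** examples showing that (i) fails for a fixed order and that its error floor is sharp up to a constant (Theorem 7).

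To our knowledge, no earlier result gives a global recovery guarantee for reshuffled $\ell_0$ or $\ell_{2,0}$ coordinate descent with a sweep count that is polylogarithmic in $k$. Two ingredients are not new: sparse local solutions are close to the oracle [13], and continuation keeps the iterates sparse [7, 8, 14]. The main new step is the proof of Theorem 3.

Section 2 states the problem and Section 3 gives deterministic estimates. Section 4 proves the main results, and Section 5 extends them. Section 6 contains the examples and Section 7 concludes.

**Notations.** Norms are Euclidean and $x_+=\max(x,0)$. For a set $U$ of blocks, $v_U$ equals $v$ on $U$ and is zero elsewhere. The letters $c,C$ denote positive absolute constants that may change from line to line. Complex problems are covered by their real representation, as in [1].

## 2. Problem formulation

### 2.1. Criterion and algorithm

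Let $y\in\mathbb R^K$ and $A=[A_1,\dots,A_N]$, where each block has at most $d$ columns and $A_j^TA_j=I$. For $\alpha>0$, the criterion is
$$\mathcal L(w)=\|Aw-y\|^2+\alpha\|w\|_{2,0},$$
where $\|w\|_{2,0}$ counts the nonzero blocks. Write
$$r=Aw-y,\qquad G_j=A_j^Tr,\qquad z_j=w_j-G_j .$$
Let $H_\alpha(z)=z$ if $\|z\|^2>\alpha$, and $H_\alpha(z)=0$ otherwise.

**Algorithm 1 (GHTA [1]).** At each sweep, draw an independent uniform permutation of the blocks. In that order, replace $w_j$ by $H_\alpha(z_j)$, computed at the current point.

We write $w^\ell$ for the point after $\ell$ sweeps. A sweep costs about as much as one product with $A$ and one with $A^T$.

### 2.2. Assumptions

Fix a set $S$ of $k\ge1$ blocks, unknown to the algorithm. The *oracle estimator* $u$ is the least squares fit of $y$ on $S$. Put
$$\xi=A^T(y-Au),\qquad \lambda=\max_j\|\xi_j\|,\qquad e=w-u .$$
Note that $\xi_j=0$ for $j\in S$. Let $n_+(w)$ count the nonzero blocks of $w$ outside $S$, and $n_-(w)$ its zero blocks inside $S$.

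For some $\mu\in(0,1]$ and $m\in\mathbb N\cup\{\infty\}$, we assume:

- **(A1)** $\|Av\|^2\ge\mu\|v\|^2$ whenever $n_+(v)\le m$.
- **(A2)** $\lambda\le\mu\sqrt\alpha/8$.

The case $m=\infty$ corresponds to full column rank.

A block $j\in S$ is *weak* if $\|u_j\|\le8\sqrt\alpha/\mu$, and $q\le k$ denotes the number of weak blocks. We use two measures of error:
$$\Phi(w)=\|Ae\|^2+\alpha n_+(w),\qquad \Gamma(w)=\mathcal L(w)-\|y-Au\|^2-\alpha(k-q).$$
Expanding the square gives
$$\Gamma(w)=\|Ae\|^2-2\langle\xi,e\rangle+\alpha(n_+-n_-+q).\tag{1}$$

A point is *admissible* if $n_+(w)\le m$ and $\Gamma(w)<\alpha m/2$. For $m=\infty$, every point is admissible. Finally, set
$$D(w)=\{j\notin S: w_j\ne0\}\cup\{j\in S:\|w_j\|\le4\sqrt\alpha\}.$$
Whether $j\in D(w)$ depends only on $w_j$.

## 3. Block-wise estimates

Let $\psi_j(w)$ be the decrease of $\mathcal L$ obtained by updating block $j$ at $w$. For a reference vector $\rho\in\mathbb R^K$, define
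$$\varphi_j(\rho)=\begin{cases}\|A_j^T\rho\|^2,&j\in S,\\ (\|A_j^T\rho\|^2-\alpha)_+,&j\notin S.\end{cases}$$

**Theorem 1.** *(a) We have*
$$\psi_j=\begin{cases}(\|G_j\|^2-\alpha)_+,&w_j=0,\\ \|G_j\|^2+(\alpha-\|z_j\|^2)_+,&w_j\ne0.\end{cases}$$
*In particular, $\psi_j\ge0$ and*
$$\|G_j\|^2\le\psi_j+\alpha\mathbb 1\{w_j=0\}.\tag{2}$$

*(b) For every $\rho$, updating block $j$ increases $\langle r,r-\rho\rangle$ by at most*
$$\tfrac12\varphi_j(\rho)+3\alpha\mathbb 1\{j\in D(w)\}.$$

**Proof.** As a function of its $j$-th block $x$, the criterion is $\|x-z_j\|^2+\alpha\mathbb 1\{x\ne0\}$ plus a constant. The minimum value is $\min(\|z_j\|^2,\alpha)$, attained at $H_\alpha(z_j)$. This gives (a).

For (b), let $p$ be the change of the block and $\gamma=A_j^T\rho$. The increase equals
$$2\langle G_j,p\rangle+\|p\|^2-\langle\gamma,p\rangle.$$

If the new block is nonzero, then $p=-G_j$ and the increase is at most $\frac12(\|\gamma\|^2-\|p\|^2)$. When $j\notin S$ and $w_j=0$, we have $\|p\|^2>\alpha$, so this is at most $\varphi_j/2$. In the other cases it is at most $\varphi_j/2+(\alpha/2)\mathbb 1\{j\in D(w)\}$.

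If the new block is zero, then $p=-w_j$, $G_j=-p-z_j$ and $\|z_j\|\le\sqrt\alpha$. We may assume $p\ne0$. The increase is
$$-\|p\|^2-2\langle z_j,p\rangle-\langle\gamma,p\rangle\le\tfrac12\|\gamma\|^2+\|p\|\big(2\sqrt\alpha-\tfrac12\|p\|\big).$$
The last term is at most $2\alpha$, and it is negative when $\|w_j\|>4\sqrt\alpha$. The claim follows both for $j\in S$ and for $j\notin S$. ∎

Part (b) charges nothing for the entry of a block outside $S$ whose correlation with $\rho$ is below the threshold. This is how we will handle entries that leave $\mathcal L$ almost unchanged.

**Theorem 2.** *Assume (A1), (A2) and $n_+(w)\le m$. Then*
$$\alpha n_-\le\alpha q+\frac{\mu}{64}\|Ae\|^2,\qquad \alpha|D(w)|\le\Phi+\alpha q,\qquad |\langle\xi,e\rangle|\le\frac{\Phi}{16},\tag{3}$$
$$\tfrac12\Phi\le\Gamma\le\tfrac98\Phi+\alpha q.\tag{4}$$
*If every nonzero block of $w$ has squared norm above $\alpha$, then also*
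$$|\langle\xi,e\rangle|\le\tfrac18\|Ae\|^2,\qquad \Gamma\le\frac{9}{4\mu}\|Ae\|^2+\alpha q.\tag{5}$$
*Moreover, an update of an admissible point is admissible.*

**Proof.** Consider a block of $S$ that is not weak. If $w_j=0$, then $\|e_j\|>8\sqrt\alpha/\mu$. If $j\in D(w)$, then $\|e_j\|>4\sqrt\alpha/\mu$. Together with $\mu\|e\|^2\le\|Ae\|^2$, this proves the first two bounds in (3). Next,
$$|\langle\xi,e\rangle|\le\lambda\sqrt{n_+}\,\|e\|\le\tfrac18\mu\sqrt{\alpha n_+}\,\|e\|\le\tfrac18\sqrt{\alpha n_+}\,\|Ae\|\le\Phi/16 .$$
Substitution in (1) gives (4).

Under the extra hypothesis, $\alpha n_+\le\|e\|^2\le\|Ae\|^2/\mu$. The last display and (4) then give (5).

An admissible point has $\alpha n_+\le2\Gamma<\alpha m$. An update adds at most one block and does not increase $\Gamma$, so the new point is admissible. ∎

## 4. Global convergence of GHTA

### 4.1. Fixed penalty

Put $\bar n=\min(N,k+4m)$ and $\Lambda=\log(3d\bar n)$.

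**Theorem 3.** *There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Assume (A1) and (A2), and set*
$$\delta=c_0\mu^4/\Lambda,\qquad b=C_0\alpha q/\mu^2 .$$
*From any admissible $w^0$, GHTA satisfies, for all $\ell\ge0$,*
$$\mathbb E\big[\Gamma(w^{2\ell})\,\mathbb 1\{\Gamma(w^{2\ell})>b\}\big]\le(1-\delta)^\ell\,\Gamma(w^0).\tag{6}$$
*Consequently,*
$$\mathbb E\big[\|A(w^{2\ell}-u)\|^2+\alpha n_+(w^{2\ell})\big]\le2b+2(1-\delta)^\ell\,\Gamma(w^0).$$

**Proof.** Write $\Gamma_0=\Gamma(w^0)$ and $\Delta=\Gamma_0-\mathbb E\Gamma(w^2)\le\Gamma_0$. Steps 1 to 5 show that, when $\Gamma_0\ge\alpha q$,
$$\Gamma_0\le C\big(\Lambda\mu^{-4}\Delta+\mu^{-2}\alpha q\big).\tag{7}$$
By Theorem 2, every point visited then satisfies
$$\Phi\le2\Gamma_0,\qquad\|e\|^2\le2\Gamma_0/\mu,\qquad\alpha|D|\le3\Gamma_0.\tag{8}$$

**1. Choice of two times.** Give each block an independent uniform visit time in $[0,1]$ for the first sweep, and another in $[1,2]$ for the second. Let $w(t)$ be the point at time $t$. Let $\Psi(t)$ be the sum of $\psi_j(w(t))$ over the blocks not yet visited in the current sweep.

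Given the past, the remaining visit times are independent and uniform on the rest of the sweep. Hence
$$\Delta=\int_0^1\frac{\mathbb E\Psi(t)+\mathbb E\Psi(1+t)}{1-t}\,dt .$$
Let $\epsilon\in(0,1/4]$ and $T\in(0,1]$ be parameters, fixed in step 5. Since $\log2>1/2$, there are deterministic $\theta\in[\epsilon,2\epsilon]$ and $h\in(0,T]$ such that the times $\tau=1-\theta$ and $t^*=1+h$ satisfy
$$\mathbb E\Psi(\tau)\le2\Delta,\qquad\mathbb E\Psi(t^*)\le\Delta/T.\tag{9}$$

Let $V$ be the set of blocks visited during $(\tau,1]$, and $U$ the set visited during $(1,t^*]$. These sets contain each block independently, with probabilities $\theta$ and $h$. The set $U$ is independent of the first sweep. By (8),
$$\alpha\,\mathbb E|V\cap D(w^0)|\le6\epsilon\Gamma_0.\tag{10}$$

**2. The residual at time $\tau$ is controlled on all blocks, visited or not.** Put $\rho=Aw(\tau)-y$ and $\varphi_j=\varphi_j(\rho)$. We claim that
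$$\mathbb E\sum_{j=1}^N\varphi_j\le C\Lambda\Gamma_0/\epsilon.\tag{11}$$
We use the blocks of $V$ as a ghost sample, together with the trace-exponential argument of Ahlswede and Winter [15].

Generate the process up to time $\tau$ as follows. Each block receives an independent uniform time in $[0,\tau]$. It also receives an independent label, *late* with probability $\theta$ and *early* otherwise. Examine the blocks in the order of their times. Update the early blocks and skip the late ones, which form $V$.

When its turn comes, call block $j$ *idle* if $j\notin S$, $w_j=0$ and an update would leave it at zero. Otherwise call it *live*, and let $\mathcal A$ be the set of live blocks. The status of a block is determined by the times and by the labels of earlier blocks. It is therefore independent of the block's own label.

*Idle blocks.* The label of an idle block has no effect on the trajectory up to time $\tau$. Thus $\varphi_j\mathbb 1\{j\text{ idle}\}$ is independent of the label of $j$. An idle block of $V$ has $\varphi_j=\psi_j(w(\tau))$, so
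$$\theta\,\mathbb E\sum_{j\text{ idle}}\varphi_j=\mathbb E\sum_{j\in V\text{ idle}}\varphi_j\le\mathbb E\Psi(\tau)\le2\Gamma_0.\tag{12}$$

*The number of live blocks.* An early live block outside $S$ is nonzero in $w^0$ or in $w(\tau)$. By (8), there are at most $4\Gamma_0/\alpha$ such blocks. Dividing by $1-\theta\ge1/2$ and using admissibility, we obtain
$$\alpha\,\mathbb E|\mathcal A\setminus S|\le8\Gamma_0,\qquad\mathbb E|\mathcal A|\le\bar n.\tag{13}$$

*Live blocks.* Let $Q_j=A_jA_j^T$, an orthogonal projection. Put $\beta_j=\theta/2$ for an early block and $\beta_j=-1$ for a late one, and let
$$X=\sum_{j\in\mathcal A}\beta_jQ_j .$$
We have
$$\mathbb Ee^{\beta_j}\le e^{-\theta/2}+\theta e^{-1}\le1-\frac\theta2+\frac{\theta^2}8+\theta e^{-1}\le1 .$$
Hence $\mathbb Ee^{\beta_jQ_j}=I+(\mathbb Ee^{\beta_j}-1)Q_j\preceq I$.

Condition on the times and reveal the labels in order. The Golden–Thompson inequality states that $\operatorname{tr}e^{X_1+X_2}\le\operatorname{tr}(e^{X_1}e^{X_2})$ for symmetric matrices. It shows that the trace exponentials of the partial sums of $X$ form a supermartingale. Therefore $\mathbb E\operatorname{tr}e^X\le K$.

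Let $\nu=\lambda_{\max}(X)_+$. At least $K-d|\mathcal A|$ eigenvalues of $X$ vanish, so
$$e^\nu\le1+\operatorname{tr}e^X-K+d|\mathcal A|.$$
Jensen's inequality and (13) give $\mathbb E\nu\le\log(1+d\bar n)\le\Lambda$.

Now take $R=A(w(\tau)-u)$, for which $\|R\|^2\le2\Gamma_0$. The inequality $R^TXR\le\nu\|R\|^2$ holds for every outcome, and it implies
$$\frac\theta2\sum_{j\in\mathcal A}\|A_j^TR\|^2\le2\nu\Gamma_0+2\sum_{j\in\mathcal A\cap V}\|A_j^TR\|^2.\tag{14}$$
Here $A_j^TR=A_j^T\rho+\xi_j$ and $\|\xi_j\|^2\le\alpha\mathbb 1\{j\notin S\}$. By (2), the last sum in (14) is at most
$$2\Psi(\tau)+2\alpha|D(w(\tau))|+4\alpha|\mathcal A\setminus S| .$$
Its expectation is at most $C\Gamma_0$, by (8), (9) and (13). Finally,
$$\varphi_j\le2\|A_j^TR\|^2+2\alpha\mathbb 1\{j\notin S\}.$$
Combining this with (12), (13) and (14) proves (11).

**3. The recent moves have little positive correlation with the residual.** From now on, $w$, $e$, $r$, $G_j$ and $\psi_j$ refer to time $t^*$. Put $Y=\langle r,r-\rho\rangle$. The same expression vanishes at time $\tau$, so Theorem 1(b) gives
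$$Y\le\tfrac12\sum_{j\in V}\varphi_j+3\alpha|V\cap D(w^0)|+\tfrac12\sum_{j\in U}\varphi_j+3\alpha|U\cap D(w^1)| .$$
For $j\in V$, inequality (2) gives $\varphi_j\le\psi_j(w(\tau))+\alpha\mathbb 1\{j\in D(w^0)\}$. For the terms in $U$, we use independence from the first sweep. With (8)–(11), this yields
$$\mathbb EY\le\Delta+C\big(\epsilon+T\Lambda/\epsilon\big)\Gamma_0.\tag{15}$$

**4. The error at time $t^*$.** Every block has now been thresholded at least once, so (5) applies. Put $v=w(\tau)-u$. Since $Ae-Av=r-\rho$,
$$\tfrac78\|Ae\|^2\le\|Ae\|^2-\langle\xi,e\rangle=\langle r,Ae\rangle=Y+\langle r,Av_U\rangle+\sum_{j\notin U}\langle G_j,v_j\rangle.\tag{16}$$

*The blocks of $U$.* We have
$$\langle r,Av_U\rangle\le\tfrac18\|Ae\|^2+2\|Av_U\|^2-\langle\xi,v_U\rangle .$$
Conditionally on the first sweep, $\langle\xi,v_U\rangle$ has mean $h\langle\xi,v\rangle$, and $\|Av_U\|^2$ has mean $h^2\|Av\|^2+h(1-h)\|v\|^2$. By (3) and (8),
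$$\mathbb E\langle r,Av_U\rangle\le\tfrac18\mathbb E\|Ae\|^2+CT\Gamma_0/\mu.\tag{17}$$

*The other blocks.* These have not been visited in the second sweep. Let $W$ be the set of blocks outside $S$ that are nonzero at time $\tau$ and zero at time $1$. Then $W\subset V\cap D(w^0)$. For $j\notin U$ with $v_j\ne0$, inequality (2) gives
$$\|G_j\|\le\big(\psi_j+\alpha\mathbb 1\{j\in S,\ w_j=0\}\big)^{1/2}+\sqrt\alpha\,\mathbb 1\{j\in W\}.$$
Also, $v_j=e_j$ for $j\notin U\cup V$. Young's inequality therefore gives
$$\sum_{j\notin U}\langle G_j,v_j\rangle\le\frac{\Psi(t^*)+\alpha n_-(w)}{\mu}+\frac\mu4\big(\|e\|^2+\|v_V\|^2\big)+\sqrt\alpha\sum_{j\in W}\|v_j\|.$$

Since $v_V=(w^0-u)_V$, we have $\mathbb E\|v_V\|^2\le4\epsilon\Gamma_0/\mu$.

For $j\in W$, let $\psi_j'$ be the decrease of $\mathcal L$ at the visit that removed block $j$. At that visit, the argument of $H_\alpha$ had norm at most $\sqrt\alpha$. Thus (2) gives $\|v_j\|\le\sqrt\alpha+\sqrt{\psi_j'}$, and so
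$$\sqrt\alpha\|v_j\|\le\tfrac32\alpha+\tfrac12\psi_j'.$$
Moreover, $\mathbb E\sum_{j\in W}\psi_j'\le\Delta$. Using (3), (9) and (10), we obtain
$$\mathbb E\sum_{j\notin U}\langle G_j,v_j\rangle\le\Big(\frac14+\frac1{64}\Big)\mathbb E\|Ae\|^2+\frac{\Delta}{T\mu}+\frac\Delta2+\frac{\alpha q}\mu+C\epsilon\Gamma_0.\tag{18}$$

Insert (15), (17) and (18) in (16). The coefficient of $\mathbb E\|Ae\|^2$ that remains on the left is $31/64$. Hence
$$\mathbb E\|Ae\|^2\le C\Big[\frac\Delta{T\mu}+\frac{\alpha q}\mu+\Big(\epsilon+\frac{T\Lambda}\epsilon+\frac T\mu\Big)\Gamma_0\Big].$$

**5. Choice of the parameters.** Monotonicity and (5) give
$$\Gamma_0-\Delta\le\mathbb E\Gamma(w(t^*))\le\frac9{4\mu}\mathbb E\|Ae\|^2+\alpha q .$$
Take $\epsilon=a\mu$ and $T=a^2\mu^2/\Lambda$, with $0<a\le1/4$. Then
$$\Gamma_0\le C\Big[\frac{\Lambda\Delta}{a^2\mu^4}+\frac{\alpha q}{\mu^2}+3a\Gamma_0\Big].$$
For a small enough absolute constant $a$, the last term is absorbed on the left. This proves (7).

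**6. Iteration.** Let $C\ge1$ be the constant in (7), and take $C_0=2C$ and $c_0=1/(2C)$. If $\Gamma_0>b$, then (7) applies and gives $\Delta\ge\delta\Gamma_0$. If $\Gamma_0\le b$, then $\Gamma$ stays at most $b$ forever.

In both cases, two sweeps multiply the expectation of $\Gamma\mathbb 1\{\Gamma>b\}$ by at most $1-\delta$. Admissibility is preserved, so induction gives (6). The last assertion follows from (4). ∎

When $q=0$, the floor $b$ vanishes and $\Gamma=\mathcal L-\mathcal L(u)$. By (4), $u$ is then the unique minimizer of $\mathcal L$ among the points with $n_+\le m$. It is the unique global minimizer if $m=\infty$ or $\|y-Au\|^2\le\alpha(m-k)$, since any remaining point costs at least $\alpha(m+1)$.

In particular, under full column rank, (A2) and $q=0$, GHTA converges linearly in expectation to the global minimizer from every starting point.

### 4.2. Underdetermined problems

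For finite $m$, the origin need not be admissible. We reach an admissible point by changing only the penalty.

**Algorithm 2 (GHTA with continuation).** Let $I\ge1$ be the least integer with $2^I\alpha\ge\|y\|^2$. Start at $w=0$. For $i=0,\dots,I-1$, run $2\ell$ sweeps of Algorithm 1 with penalty $\alpha_i=2^{I-i}\alpha$.

**Theorem 4.** *Assume (A1) with $m=\lceil7C_0k/\mu^2\rceil$, and (A2) for the final penalty $\alpha$. Then*
$$\delta^{-1}\le C\mu^{-4}\log(3kd/\mu).$$
*Let $\eta\in(0,1)$ and $\ell\ge\delta^{-1}\log(3I/\eta)$. With probability at least $1-\eta$, the output $w$ of Algorithm 2 is admissible for $\alpha$, and*
$$\|A(w-u)\|^2+\alpha n_+(w)\le2\Gamma(w)\le6C_0\alpha k/\mu^2 .$$

**Proof.** The bound on $\delta^{-1}$ follows from $\bar n\le k+4m$. Assumption (A2) holds for every $\alpha_i$. Write $\Gamma_i$ and $q_i$ for the quantities associated with $\alpha_i$, where $\alpha_I=\alpha$, and put $m_0=C_0k/\mu^2$.

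We show by induction that stage $i$ starts at a point with $n_+\le m$ and $\Gamma_i\le3\alpha_im_0$. Such a point is admissible, because $m\ge7m_0$. Initially, $\Gamma_0(0)\le\|y\|^2\le\alpha_0$.

The floor of stage $i$ is at most $\alpha_im_0$. By (6) and Markov's inequality, the stage ends with $\Gamma_i\le\alpha_im_0$, except with probability at most $3(1-\delta)^\ell\le\eta/I$. Since $q_{i+1}\le q_i$, formula (1) then gives
$$\Gamma_{i+1}\le\Gamma_i+\alpha_{i+1}n_-\le\alpha_{i+1}(2m_0+k)\le3\alpha_{i+1}m_0 .$$
A union bound over the stages and (4) complete the proof. ∎

### 4.3. Recovery of the oracle estimator

Let $y=Aw^\natural+\sigma g$, where $g$ is a standard Gaussian vector and $w^\natural$ has block support $S$. Put
$$w_{\min}=\min_{j\in S}\|w_j^\natural\|,\qquad\lambda_0=\sigma\big(\sqrt d+\sqrt{2\log(N/\eta)}\big).$$

**Theorem 5.** *Assume (A1) as in Theorem 4, and let $\alpha>0$ satisfy*
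$$\frac{64\lambda_0^2}{\mu^2}\le\alpha\le\frac{\mu^2w_{\min}^2}{81}.\tag{19}$$
*Run Algorithm 2 as in Theorem 4, and then $2\ell'$ sweeps with penalty $\alpha$, where*
$$\ell'\ge\delta^{-1}\log\frac{6C_0k}{\mu^2\eta\varepsilon},\qquad 0<\varepsilon\le1 .$$
*With probability at least $1-3\eta$, the resulting point and all later iterates have block support exactly $S$ and satisfy $\|A(w-u)\|^2<\varepsilon\alpha$.*

**Proof.** For $j\notin S$, the vector $\xi_j$ is centered Gaussian with covariance at most $\sigma^2I$. For $j\in S$, the vector $u_j-w_j^\natural$ is centered Gaussian with covariance at most $\sigma^2I/\mu$.

By Gaussian concentration and a union bound, with probability at least $1-\eta$ we have $\lambda\le\lambda_0$ and $\|u_j-w_j^\natural\|\le\lambda_0/\sqrt\mu$ on $S$. Condition (19) then gives (A2) and $q=0$.

By Theorem 4, (6) and Markov's inequality, we reach $\Gamma<\varepsilon\alpha/2$ except on a further event of probability at most $2\eta$. This bound persists by monotonicity. By (4), $\Phi<\varepsilon\alpha$, which forces $n_+=0$. Then (3) forces $n_-=0$. ∎

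The target $u$ is the same unbiased estimator for every penalty in the interval (19). The insensitivity to $\alpha$ observed in [1] thus holds for correlated and underdetermined matrices satisfying (A1), provided continuation is used.

## 5. Extensions

### 5.1. Non-isometric blocks

For blocks $X_j$ of full column rank, the variant QR-GHTA of [1] runs GHTA after orthonormalizing each block. All the results above apply in the new variables. Assumption (A1) becomes
$$\Big\|\sum_jX_jv_j\Big\|^2\ge\mu\sum_j\|X_jv_j\|^2\qquad\text{whenever }n_+(v)\le m.\tag{20}$$

As an example, let the rows of $X=[X_1,\dots,X_N]$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma\succeq\mu_0I$ has identity diagonal blocks. The singular values of a $K\times p$ standard Gaussian matrix, $p\le K$, lie within $\sqrt p+t$ of $\sqrt K$, except with probability $2e^{-t^2/2}$ [16]. Suppose that
$$K\ge C\big((k+m)(d+\log N)+\log(2/\eta)\big).$$
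A union bound shows that, with probability at least $1-\eta$, we have $\|Xv\|^2\ge K\mu_0\|v\|^2/4$ whenever $n_+(v)\le m$, and $\|X_jv_j\|^2\le9K\|v_j\|^2/4$ for all $j$. Thus (20) holds with $\mu=\mu_0/9$.

At fixed confidence, the matrix hypothesis of Theorems 4 and 5 therefore holds with $K=O(\mu_0^{-2}k(d+\log N))$ rows, whatever the largest eigenvalue of $\Sigma$.

### 5.2. Half steps and convex losses

Replace the squared error in $\mathcal L$ by a differentiable convex loss $F$, and put $G=\frac12\nabla F$. Algorithm 1 is used with this $G$. Assume that, for every $w$ and every $p$ supported on one block,
$$F(w+p)\le F(w)+2\langle G(w),p\rangle+\tfrac12\|p\|^2.\tag{21}$$
This means that the step is half the usual one. An example is $F=\frac12\|Aw-y\|^2$.

Let $u$ minimize $F$ among the vectors supported on $S$, and put $\xi=-G(u)$. In place of (A1), assume
$$B(w):=F(w)-F(u)+2\langle\xi,e\rangle\ge\mu\|e\|^2\tag{22}$$
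for all $w$ with $n_+(w)\le m$ and $F(w)\le\mathcal L(w^0)$. For Algorithm 2, this level is $F(0)$.

**Theorem 6.** *Under (21), (22) and (A2), Theorems 3 and 4 hold with $\delta=c_0\mu^2$, for suitable absolute constants $c_0,C_0$. Here $\|Ae\|^2$ is replaced by $B(w)$, $\|y-Au\|^2$ by $F(u)$, and $\|y\|^2$ by any upper bound on $F(0)-F(u)$.*

The proof compares one sweep with a proximal step, in the spirit of the Moreau envelope analysis of [12]. We claim no novelty for its smooth special case.

**Proof.** Define $\psi_j$ by the formula in Theorem 1(a). By (21), an update that moves block $j$ by $p$ decreases $\mathcal L$ by at least $\psi_j+\frac12\|p\|^2$. Theorem 2 uses only monotonicity, (1) and (22), so it holds at all the iterates.

Consider one sweep from $w$, with expected decrease $\Delta$. Put $P(x)=2\sqrt\alpha\sum_{j:w_j=0}\|x_j\|$. We first prove that, for every $x$,
$$F(w)-F(w+x)\le2P(x)+C\|x\|^2+C\Delta.\tag{23}$$

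**1. An auxiliary sequence.** After $i$ updates, let $w^{(i)}$ be the current point and $s_i=N-i$ the number of unvisited blocks. Let $p^i$ collect the moves that these blocks would make if visited next, and let $\Psi_i$ be the sum of their $\psi_j$. If $\Delta_i$ is the expected decrease at the next update, then
$$\mathbb E\|p^i\|^2\le2s_i\Delta_i,\qquad\mathbb E\Psi_i\le s_i\Delta_i,\qquad\sum_i\Delta_i=\Delta .$$
Fix an integer $t\in[0,N/2]$ with $\Delta_t\le2\Delta/N$.

For $i\le t$, let $x^i$ be the restriction of $(Nx-\sum_{l<i}p^l)/s_i$ to the unvisited blocks, and put $\zeta^i=w^{(i)}+x^i$. A nonzero move of a zero block has norm above $\sqrt\alpha$, so $P(p^l)\le2\|p^l\|^2$. Since $s_i\ge N/2$, it follows that
$$\mathbb E\|x^i\|^2\le8\|x\|^2+8\Delta,\qquad\mathbb EP(x^t)\le2P(x)+8\Delta .$$

**2. Its loss increases little.** For $i<t$, put $s=s_i\ge2$ and $\chi=\frac s{s-1}(p^i-x^i)$. If block $J$ is visited next, the definition gives
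$$\zeta^{i+1}=\zeta^i-\chi/s+\chi_{\{J\}}.$$
Apply (21) at $\bar\zeta=\zeta^i-\chi/s$, average over $J$, and use convexity:
$$\mathbb E_JF(\zeta^{i+1})\le F(\bar\zeta)+2\langle G(\bar\zeta),\chi/s\rangle+\frac{\|\chi\|^2}{2s}\le F(\zeta^i)+\frac4s\big(\|p^i\|^2+\|x^i\|^2\big).$$
Summing over $i<t$ gives
$$\mathbb EF(\zeta^t)\le F(w+x)+C\|x\|^2+C\Delta .$$

**3. Comparison.** The vector $x^t$ is supported on unvisited blocks. Convexity and (2) give
$$F(w^{(t)})-F(\zeta^t)\le P(x^t)+\Psi_t+\|x^t\|^2,$$
and $\mathbb E\Psi_t\le2\Delta$. Each entry of a block decreases $\mathcal L$ by at least $\alpha/2$, so $F(w)-\mathbb EF(w^{(t)})\le3\Delta$. Adding these estimates to that of step 2 proves (23).

**4. Contraction.** Suppose that $w$ results from a previous sweep with the same penalty, so that (5) holds. Take $x=-\vartheta e$ with $\vartheta\in(0,1]$. By convexity and (5), the left side of (23) is at least $\frac34\vartheta B$. By (3),
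$$2P(x)\le4\vartheta\sqrt{\alpha n_-}\,\|e\|\le\vartheta\big(\tfrac12B+16\alpha q/\mu\big).$$
Choose $\vartheta=c\mu$, so that $C\|x\|^2\le\vartheta B/8$. Then $\mu B\le C(\Delta+\alpha q)$, and (5) gives
$$\Gamma(w)\le C\mu^{-2}(\Delta+\alpha q).$$
Apply this at $w=w^1$ and add the decrease of the first sweep. We obtain (7) with $\mu^{-2}$ in place of $\Lambda\mu^{-4}$. Step 6 of Theorem 3 and the proof of Theorem 4 are unchanged. ∎

## 6. Limits of the guarantees

The first example below uses the equicorrelated matrix studied in [9, 10].

**Theorem 7.** *The following hold with scalar blocks, $\lambda=0$ and $m=\infty$.*

*(a) For all large $k$, there is a problem with $\mu=1/2$ and $q=0$ such that, for every fixed update order, some $w^0\ne u$ satisfies $\|w^\ell-u\|\ge\frac12\|w^0-u\|$ for all $\ell\le ck^2$.*

*(b) For all $\mu\le1/8$ and $k\ge1$, there is a problem with $q=k$ and a fixed point of GHTA with $n_+\ge q/(9\mu^2)$. This point misses every block of $S$, although $\|u_j\|=\sqrt\alpha/(2\mu)$ on $S$.*

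**Proof.** (a) Take $N=k$, $A^TA=\frac12(I+\mathbf 1\mathbf 1^T)$ and $y=Au$, with $u_j=100\sqrt\alpha$. By symmetry, we may use the natural order. As long as no block is set to zero, the successive coordinate errors satisfy
$$x_{t+k}=-\tfrac12(x_{t+1}+\dots+x_{t+k-1}).$$
This recurrence is solved by $x_t=\sqrt\alpha\operatorname{Re}z^t$ whenever $z\ne1$ and $z^{k-1}(2z-1)=1$.

Let $\omega=e^{2\pi\mathrm i/(k-1)}$. For large $k$, the map $z\mapsto\omega(2z-1)^{-1/(k-1)}$ sends the disc $|z-\omega|\le1/k$ into a disc of radius $O(k^{-2})$ about $\omega$. Brouwer's theorem gives a root $z=\omega+O(k^{-2})$.

Since $|2\omega-1|=1+O(k^{-2})$, we have $|z|^k=1+O(k^{-2})$. Hence $|z|^t\in[0.9,1.1]$ during the first $ck^2$ sweeps, and no block is set to zero. Each sweep covers one period of a cosine up to small errors, so
$$\|w^\ell-u\|^2=\alpha|z|^{2k\ell}\big(k/2+O(1)\big).$$
This proves (a).

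(b) Put $n=\lfloor1/(8\mu^2)\rfloor\ge1/(9\mu^2)$. Take a unit column $a$ and orthonormal columns $b_1,\dots,b_n$ with $\langle a,b_j\rangle=(1-\mu)/\sqrt n$. The smallest eigenvalue of the Gram matrix is $\mu$. Let $S$ consist of $a$, and let $y=\sqrt\alpha\,a/(2\mu)$.

The least squares fit on the $b_j$ has squared coefficients $\alpha(1-\mu)^2/(4\mu^2n)>\alpha$. The correlation of its residual with $a$ has absolute value
$$\frac{\sqrt\alpha}{2\mu}\big(1-(1-\mu)^2\big)\le\sqrt\alpha .$$
It is therefore a fixed point. An orthogonal sum of $k$ copies proves (b). ∎

From the starting point in (a), Theorem 3 shows that random permutations halve the root mean square error in $O(\log^2k)$ sweeps. Reshuffling is thus essential to that theorem. Part (b) shows that, for arbitrary admissible starting points, neither the floor $\alpha q/\mu^2$ nor the weakness level $\sqrt\alpha/\mu$ can be improved by more than a constant factor.

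## 7. Conclusion

Under a lower restricted eigenvalue condition of order $k/\mu^2$ and with a penalty above the noise level, GHTA with continuation recovers block-sparse signals up to the error floor of Theorem 3. It converges to the oracle estimator when the active blocks are large enough. For fixed $\mu$, the number of sweeps per halving of the penalty is logarithmic in the number of active coefficients. It does not depend on the upper restricted eigenvalues.

We do not claim that the powers $\mu^{-4}$ and $\mu^{-2}$ in the sweep counts are optimal. We also do not know whether the logarithmic factor is necessary for full steps.
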